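\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sA}{\mathsf A}
\newcommand{\sM}{\mathsf M}
\newcommand{\sK}{\mathsf K}
\newcommand{\sN}{\mathsf N}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[Enstrophy-Optimal Navier-Stokes-Voigt Flows]
{Long-Time Shape of Enstrophy-Optimal Flows\\ of the 3D Damped Navier-Stokes-Voigt Equations}
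\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the control that minimizes the enstrophy of a 3D Navier-Stokes-Voigt flow also makes it laminar. The damping is $\alpha u+\beta|u|^{r-1}u$ with $1<r\le5$, the target is the fluid at rest, and the distributed force takes values in a fixed box with zero in its interior. For nonzero $H^2$ data of any size and an infinite horizon, every optimal flow either converges after normalization to a sum of at most two Stokes modes, or has an enstrophy-to-energy ratio tending to infinity. We find two explicit thresholds for the price of the control. Expensive control always gives the first behavior, and cheap control gives the second outside a meagre set of data. For cheap control in a smooth bounded domain and an open dense set of $H^3$ data, every optimal flow concentrates in a wall layer of width $t^{-1/2}$ with an explicit profile. Its enstrophy then has the exact order $t^{-3/2}e^{-2\nu t/\mu}$, where $\nu$ is the viscosity and $\mu$ the Voigt parameter, and the ratio grows like $\frac43bt$, uniformly in the horizon. The constant $b$ is explicit and does not depend on the datum, the domain or the nonlinear damping. Under cheap control the nonlinear terms can also produce small scales from a single Stokes mode. For a small periodic Kolmogorov flow with $r=2$, the ratio grows like $\frac47bt$.
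\end{abstract}
\maketitle

\section{Introduction}
A standard way to suppress turbulence by optimal control is to penalize the enstrophy of the flow. A small enstrophy, however, says nothing about the length scales on which the remaining motion takes place. We determine these scales for the optimal flows of the damped Navier-Stokes-Voigt (NSV) equations
\begin{equation}\label{nsvd}
\textrm{(NSVD)}\left\{\begin{array}{l}
u_t-\mu\Delta u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p+\alpha u+\beta|u|^{r-1}u=U,\\[1mm]
\nabla\cdot u=0\ \text{ in }\Omega\times(0,T),\qquad u(0)=u_0 .
\end{array}\right.
\end{equation}
Here $u$ is the velocity, $p$ the pressure, $U$ the control force and $T\in(0,\infty]$ the horizon. The domain $\Omega\subset\mathbb R^3$ is either smooth and bounded, with $u=0$ on $\partial\Omega$, or the periodic cell $(0,2\pi)^3$. The positive constants $\mu,\nu,\alpha,\beta$ are the Voigt parameter, the viscosity, and the Darcy and Forchheimer coefficients.

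The undamped model goes back to Oskolkov \cite{Os}, and it serves in \cite{CLT} as a regularization of the Navier-Stokes (NS) equations. Attractors were constructed in \cite{KT} without damping and in \cite{AT,Mo} with damping. Decay rates in the whole space, where low frequencies dominate, are given in \cite{Ni}. The slowing of small scales by the Voigt term was recently studied numerically in \cite{KPTR}. For the unforced NS equations in bounded or periodic domains, Foias and Saut \cite{FS} proved that the \emph{Dirichlet quotient}
\[
\Lambda(t):=\frac{\|\curl u(t)\|_{L^2}^2}{\|u(t)\|_{L^2}^2}
\]
of a nonzero regular solution tends to a Stokes eigenvalue, and that the solution takes the shape of a corresponding eigenfunction. In this sense a decaying flow becomes laminar. Related results for abstract damped second-order equations are in \cite{GGH}.

The minimization of enstrophy for the NS equations was treated in \cite{AbT}. Long and infinite horizons are the subject of \cite{Za,BKP,BK}, which establish turnpike estimates and expansions of the feedback law near a steady state. Optimal control of the NSV equations was studied in \cite{AN}. Kumarasamy \cite{Ku} introduced the enstrophy problem with box constraints for \eqref{nsvd}, and obtained existence and first-order, second-order and global optimality conditions on finite horizons. Recent optimality results for $\mu=0$ can be found in \cite{KC,GM}.

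These works leave aside a basic question: \emph{does the optimal control make the flow laminar?} We study it for the problem of \cite{Ku} with target zero,
\[
\textrm{(OCP)}\left\{\begin{array}{l}
\text{minimize }\ \displaystyle\mathcal J(u,U)=\frac\kappa2\int_0^T\|\curl u\|_{L^2}^2\,dt+\frac\lambda2\int_0^T\|U\|_{L^2}^2\,dt\\[3mm]
\text{subject to \eqref{nsvd} and }U\in\mathcal U_{ad},
\end{array}\right.
\]
where $\mathcal U_{ad}:=\{U\in L^2(0,T;L^2(\Omega)^3):U_{\min}\le U\le U_{\max}\}$. We take $1<r\le5$ and constant bounds $U_{\min}<0<U_{\max}$. The answer depends on the numbers
\begin{equation}\label{const}
\theta:=\frac\kappa\lambda,\quad\gamma:=\frac\nu\mu,\quad\theta_0:=2\nu(\gamma-\alpha),\quad
\theta_1:=\theta_0+\frac{\gamma^2-\alpha^2}{z_1},\quad b:=\frac{\theta-\theta_0}{2\mu\nu},
\end{equation}
where $z_1$ is the first Stokes eigenvalue. A large $\theta$ means that control is cheap. The degenerate case $(\theta,\alpha)=(0,\gamma)$ is excluded.

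Our first main result (Theorem \ref{T1}) concerns $T=\infty$ and nonzero $H^2$ data of any size. Every optimal flow either \emph{laminarizes}, that is, converges after normalization to a sum of at most two Stokes modes, or \emph{cascades}, that is, $\Lambda(t)\to\infty$. Both words describe the shape of the flow, whose amplitude decays exponentially in either case. If $\theta\le\theta_0$, all optimal flows laminarize. If $\theta>\theta_1$, they cascade outside a meagre subspace of data. Between the thresholds both behaviors occur, at least for $r\ge2$. In particular, when $\alpha<\nu/\mu$ every uncontrolled flow laminarizes, and cheap optimal control destroys this property.

The second main result (Theorem \ref{T2}) describes the cascade in a bounded domain for $\theta>\theta_1$ and $H^3$ data. With $d$ the distance to the wall, every optimal flow satisfies
\begin{equation}\label{prof}
u(x,t)\approx\frac{e^{-\gamma t}}{bt}\,\Phi\big(\sqrt{bt}\,d(x)\big)h(x),\qquad
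\Phi(y):=\frac2\pi\int_0^\infty\eta^{-3}e^{-1/\eta^2}\sin(\eta y)\,d\eta,
\end{equation}
where $h$ is a time-independent field tangent to the wall. The error bounds are uniform in $T$ and hold up to $t=T$. For an explicit open dense set of data, $h$ does not vanish identically on the wall, and
\[
\Lambda(t)=\tfrac43\,bt+O(t^{3/4}).
\]
Neither smallness of the datum nor uniqueness of the optimal control is needed.

The third main result (Theorem \ref{T3}) treats $\theta>\theta_1$, $T=\infty$ and a datum which is a small multiple of one Stokes mode. The linearized problem would preserve this mode forever. In a ball with $r>2$, the convective term turns a swirling mode into the wall layer \eqref{prof}. In the periodic cell with $r=2$, the Forchheimer term makes the Kolmogorov flow cascade, with the different law $\Lambda(t)\sim\frac47bt$.

The mechanism uses both the Voigt term and the enstrophy cost. In the linearized problem with $T=\infty$, an optimally controlled mode with eigenvalue $z$ decays at the rate
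\begin{equation}\label{sig}
\sigma(z):=\frac{\sqrt{(\nu z+\alpha)^2+\theta z}}{1+\mu z}=\gamma+\frac bz+O(z^{-2}).
\end{equation}
At high frequencies the control thus acts like an additional Darcy drag $\theta/(2\nu)$, and for $\theta>\theta_1$ the smallest scales become the slowest. For a velocity-tracking cost, $\theta z$ would be replaced by $\theta$ and the control would not affect $b$. The rates $\sigma(z)$ accumulate at a finite value, unlike those in \cite{FS}. Symbols like $e^{-t/z}$ are familiar from decay estimates of regularity-loss type \cite{IHK}. We know of no earlier result giving the thresholds \eqref{const}, the profile \eqref{prof} or the growth laws for $\Lambda$. The last two appear to be new even for the uncontrolled equation with $\alpha>\nu/\mu$. We do not treat nonzero targets, $r>5$, or the growth rate of $\Lambda$ for general periodic data.

Section \ref{S2} fixes the notation and studies the rates \eqref{sig}. Section \ref{S3} derives the optimality system, with estimates uniform in the horizon. The three main results are proved in Sections \ref{S4}, \ref{S5} and \ref{S6}.

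\section{Function spaces and basic inequalities}\label{S2}
The following assumption is in force throughout.

\begin{assumption}\label{A1}
We have $\mu,\nu,\alpha,\beta,\lambda>0$, $\kappa\ge0$, $1<r\le5$ and $(\theta,\alpha)\ne(0,\gamma)$. The bounds are constant vectors with $-\infty\le U_{\min,i}<0<U_{\max,i}\le\infty$ for $i=1,2,3$.
\end{assumption}

\subsection{Divergence free function spaces}
Boldface denotes spaces of vector fields, and $\|\cdot\|$ is the norm of $\bL^2$. In the periodic case $\bH^1_0$ stands for the periodic space $\bH^1$. Let $\HH$ consist of the solenoidal fields in $\bL^2$ with zero normal trace, or with zero mean in the periodic case. Put $\VV:=\HH\cap\bH^1_0$, with norm $\|v\|_\VV=\|\nabla v\|=\|\curl v\|$.

The orthogonal projection $\PP:\bL^2\to\HH$ is bounded on $\bH^1$. The Stokes operator $\sA=-\PP\Delta$ has the domain $D(\sA)=\bH^2\cap\VV$, and $\sA v\in\bH^1$ implies $v\in\bH^3$ (see \cite{Te}). Its distinct eigenvalues are $z_1<z_2<\cdots$, with eigenprojections $\Pi_j$. We set
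\[
\sM:=I+\mu\sA,\qquad\sK:=\nu\sA+\alpha=\gamma\sM+\alpha-\gamma,\qquad
\EE:=\{v\in D(\sA):\sA v\in\PP\bH^1_0\}.
\]
The subspace $\EE$ contains all eigenfunctions. It lies in $\bH^3$, so it is meagre in $D(\sA)$.

\subsection{Properties of the nonlinear operator}
Let $f(v):=|v|^{r-1}v$ and $\sN(v):=\PP[(v\cdot\nabla)v+\beta f(v)]$. As in \cite{Ku}, \eqref{nsvd} is understood as
\begin{equation}\label{state}
\sM u_t+\sK u+\sN(u)=\PP U,\qquad u(0)=u_0 .
\end{equation}
In the periodic case $\PP$ also removes the mean, which is absorbed into $\nabla p$.

Put $n(v):=\|v\|_\VV+\|v\|_\VV^{r-1}$. Since $\VV\subset\bL^6$ and $r\le5$, the map $\sN:\VV\to\VV'$ is $C^1$, and
\begin{equation}\label{N1}
\|\sN'(v)\|_{\mathcal L(\VV,\VV')}\le Cn(v),\qquad\|\sN(v)\|\le Cn(v)\|\sA v\|\quad(v\in D(\sA)).
\end{equation}
The first bound holds for all $v\in\VV$. For $r>3$, the second uses $\|f(v)\|\le\|v\|_{\bL^\infty}^{r-3}\|v\|_{\bL^6}^3$ and Agmon's inequality $\|v\|_{\bL^\infty}^2\le C\|v\|_\VV\|\sA v\|$. The map $\sN:D(\sA)\to\HH$ is Lipschitz on bounded sets, and
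\[
\sN'(v)^*\varphi=\PP\big[(\nabla v)^T\varphi-(v\cdot\nabla)\varphi+\beta f'(v)\varphi\big].
\]
For $v,w\in D(\sA)$, the fields $(v\cdot\nabla)w$ and $f(v)$ belong to $\bH^1_0$. The embedding $\bH^2\subset\bL^\infty\cap\mathbf W^{1,6}$ gives
\begin{equation}\label{N2}
\begin{gathered}
\|(v\cdot\nabla)w\|_{\bH^1}\le C\|\sA v\|\|\sA w\|,\qquad\|f(v)\|_{\bH^1}\le C\|\sA v\|^r,\\
\|\sN'(v)^*\varphi\|\le C\big(\|\sA v\|+\|\sA v\|^{r-1}\big)\|\varphi\|_\VV .
\end{gathered}
\end{equation}

\subsection{Decay rates of the modes}
Define the self-adjoint operators $\Sigma:=\sigma(\sA)$ and $\sQ:=\sM\Sigma-\sK$. Both are bounded, and \eqref{sig} gives
\begin{equation}\label{ric}
\sQ^2+2\sK\sQ=\theta\sA,\qquad0\le\sQ\le\theta/(2\nu).
\end{equation}

\begin{lemma}\label{rates}
The function $\sigma$ takes each value at most twice, and it is strictly increasing on the set $\{z\ge z_1:\sigma(z)\le\gamma\}$. This set is $[z_1,\infty)$ if $\theta\le\theta_0$, a bounded interval containing $z_1$ if $\theta_0<\theta\le\theta_1$, and empty if $\theta>\theta_1$. Hence
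\[
\sigma_*:=\inf_j\sigma(z_j)=\min\{\sigma(z_1),\gamma\}>0 .
\]
If $\theta>\theta_1$, then $b>0$ and there are $c,C>0$ such that
\begin{equation}\label{sigb}
\sigma(z)-\gamma\ge c/z,\qquad|\sigma(z)-\gamma-b/z|\le C/z^2\qquad(z\ge z_1).
\end{equation}
\end{lemma}

\begin{proof}
With $a:=\theta-\theta_0$ we have
\[
\sigma(z)^2-\gamma^2=\frac{az+\alpha^2-\gamma^2}{(1+\mu z)^2}.
\]
The numerator equals $z_1(\theta-\theta_1)$ at $z_1$, and it is not identically zero by Assumption \ref{A1}. If $\alpha<\gamma$, then $0<\theta_0<\theta_1$. If $\alpha\ge\gamma$, then $\theta>\theta_0\ge\theta_1$. These facts give every claim except the monotonicity, for which we may assume $\alpha<\gamma$. The derivative $\sigma'$ has the sign of
\[
a(1+\mu z)-2\mu(az+\alpha^2-\gamma^2)=\theta+2\mu\alpha(\gamma-\alpha)-\mu az .
\]
If $a\le0$, the right side is positive. If $a>0$, the left side is positive wherever $\sigma\le\gamma$.
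\end{proof}

\subsection{Traces on the wall}\label{wall}
Let $\Omega$ be bounded. Fix $d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. The subscript $\tan$ denotes tangential parts on $\partial\Omega$. Let $\mathcal G$ be the closure of $\{\nabla_{\tan}q:q\in C^\infty(\partial\Omega)\}$ in $\bL^2(\partial\Omega)$. For $v\in\bH^1$, the field $\PP v=v-\nabla q$, $q\in H^2$, is tangent to the wall. Therefore
\begin{equation}\label{trace}
(\PP v)|_{\partial\Omega}-v_{\tan}\in\mathcal G .
\end{equation}
We define a continuous seminorm on $\bH^3\cap\VV$ by
\[
\mathfrak w(v):=\operatorname{dist}_{\bL^2(\partial\Omega)}\big((\Delta v)_{\tan},\mathcal G\big).
\]
It vanishes on $\EE$ by \eqref{trace}. The condition $\mathfrak w(u_0)=0$ is also part of the classical compatibility condition for the NS equations at $t=0$ (see \cite{Te2}).

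The set $\{\mathfrak w>0\}$ is open and dense in $\bH^3\cap\VV$, because $\mathfrak w$ is not identically zero. Indeed, take a smooth field $a$ whose trace is tangential and not in $\mathcal G$, such as a nonzero rotated surface gradient. Then $v=\curl(d^3a\times\nabla d/6)$ lies in $\VV$ and satisfies $\Delta v=a$ on $\partial\Omega$.

\section{Optimality system and a priori estimates}\label{S3}
Let $u_0\in D(\sA)$, $R:=\|\sM u_0\|$ and $\rho:=\min\{1,r-1\}$. In this section the constants $c,C>0$ may depend on $\Omega$, on the parameters in Assumption \ref{A1} and on an upper bound for $R$. They do not depend on $T$ or on the choice of an optimal pair. We write $\mathcal P$ for the projection of $\mathbb R^3$ onto the box $[U_{\min},U_{\max}]$.

\begin{proposition}[Optimality System]\label{P1}
For every $T\in(0,\infty]$, the problem \textup{(OCP)} has a solution. Each optimal pair $(u,U)$ has an adjoint state $\varphi$ such that $u$ and $\varphi$ are $C^1$ in time with values in $D(\sA)$,
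\begin{equation}\label{adj}
-\sM\varphi_t+\sK\varphi+\sN'(u)^*\varphi=\kappa\sA u,\qquad U=\mathcal P(-\varphi/\lambda),
\end{equation}
and $\varphi(T)=0$ if $T<\infty$. Moreover,
\[
X(t):=\|\sM u(t)\|+\|\sM\varphi(t)\|\le CRe^{-ct}.
\]
\end{proposition}

\begin{proof}
\emph{Existence.} Equation \eqref{state} is an ordinary differential equation in $\VV$. The energy $E:=\|u\|^2+\mu\|u\|_\VV^2$ satisfies
\begin{equation}\label{en}
E'+2\nu\|u\|_\VV^2\le2(U,u),\qquad\text{and so}\qquad E'+cE\le C\|U\|^2 .
\end{equation}
Thus each $U\in L^2(0,T;\bL^2)$ has a unique state in $\mathcal Z:=H^1(0,T;\VV)$. A minimizing sequence is bounded in $\mathcal Z\times L^2(0,T;\bL^2)$. A subsequence converges weakly, and its states converge in $\bL^5$ uniformly on bounded time intervals. The limit solves \eqref{state}, and it is optimal by weak lower semicontinuity.

\emph{Decay of the energy.} Let $(u,U)$ be optimal, and compare $U$ with the admissible control obtained by switching it off at time $t$. By \eqref{en},
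\[
Y(t):=\int_t^T\|U\|^2\,ds\le\frac\theta{2\nu}E(t).
\]
Hence $(E+CY)'\le-cE\le-c'(E+CY)$. It follows that $\|u(t)\|_\VV\le CRe^{-ct}$ and $\int_0^Tn(u)\,dt\le C$.

\emph{The adjoint state.} Test $\sM w_t+\sK w+\sN'(u)w=0$ with $w$. By \eqref{N1} and Gronwall's inequality,
\begin{equation}\label{lin}
\|w(t)\|_\VV\le Ce^{-c(t-s)}\|w(s)\|_\VV\qquad(s\le t).
\end{equation}
The same estimate holds backward in time for the homogeneous adjoint equation. Variation of constants therefore gives a solution $\varphi\in\mathcal Z$ of the differential equation in \eqref{adj} with
\[
\|\varphi(t)\|_\VV\le C\int_t^Te^{-c(s-t)}\|u(s)\|_\VV\,ds\le CRe^{-ct}.
\]
The space $\mathcal Z$ embeds in $L^\infty(0,T;\VV)$, and each of its elements has relatively compact range in $\VV$. So $v\mapsto(\sM v_t+\sK v+\sN(v),v(0))$ is a $C^1$ map from $\mathcal Z$ to $L^2(0,T;\VV')\times\VV$. Its derivative at $u$ is invertible by \eqref{lin}. By the inverse function theorem, the state is a $C^1$ function of the control near $U$. An integration by parts shows that the reduced cost has the gradient $\varphi+\lambda U$. The variational inequality on $\mathcal U_{ad}$ then gives $U=\mathcal P(-\varphi/\lambda)$.

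\emph{Estimates in $D(\sA)$.} We rewrite the two equations as
\begin{align}
(\partial_t+\gamma)\sM u&=(\gamma-\alpha)u-\sN(u)+\PP U,\label{q1}\\
(-\partial_t+\gamma)\sM\varphi&=(\gamma-\alpha)\varphi-\sN'(u)^*\varphi+\kappa\sA u .\label{q2}
\end{align}
Equation \eqref{q1} is locally solvable in $D(\sA)$. Since $\|U\|\le\|\varphi\|/\lambda$, \eqref{N1} yields
\[
\frac d{dt}\|\sM u\|\le\big(Cn(u)-\gamma\big)\|\sM u\|+CRe^{-ct}.
\]
Thus $u$ stays in $D(\sA)$ and $\|\sM u(t)\|\le CRe^{-ct}$, with a smaller $c$. By \eqref{N2}, the right side of \eqref{q2} is then continuous in $\HH$ and bounded by $CRe^{-ct}$. Integrating \eqref{q2} over $(t,T)$ completes the proof.
\end{proof}

\begin{remark}
In \cite{Ku} the controls are also required to lie in $\HH$. We omit this requirement, so that the pointwise formula in \eqref{adj} is valid. If the bounds are infinite, or if $R$ is small, every optimal control equals $-\varphi/\lambda$ and lies in $\HH$. In those cases the two formulations have the same solutions.
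\end{remark}

We now decouple the linear part of the system with the Riccati operator $\sQ$, as is usual in turnpike theory (see \cite{PZ}). Set
\[
F_1:=\PP(U+\varphi/\lambda)-\sN(u),\qquad F_2:=-\sN'(u)^*\varphi .
\]
The field $U+\varphi/\lambda$ has norm at most $CX$ in $\bH^1_0$, and it vanishes when $X$ is below a fixed constant. Together with \eqref{N2}, this shows that $F_1$ is the projection of a field of norm at most $CX^{1+\rho}$ in $\bH_0^1$, and that
\begin{equation}\label{F}
\|F_1\|_{\bH^1}+\|F_2\|\le CX^{1+\rho}.
\end{equation}
Put $\zeta:=\varphi/\lambda-\sQ u$. By \eqref{ric}, the state and adjoint equations are equivalent to
\begin{equation}\label{dec}
\sM(u_t+\Sigma u)=F_1-\zeta,\qquad\sM(-\zeta_t+\Sigma\zeta)=\sQ F_1+F_2/\lambda .
\end{equation}
We define
\begin{equation}\label{duh}
\begin{gathered}
\zeta_0(t):=\int_t^Te^{-(s-t)\Sigma}\sM^{-1}(\sQ F_1+F_2/\lambda)\,ds,\qquad G:=F_1-\zeta_0,\\
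w(t):=e^{-t\Sigma}u_0+\int_0^te^{-(t-s)\Sigma}\sM^{-1}G(s)\,ds .
\end{gathered}
\end{equation}
If $T=\infty$, then $\zeta=\zeta_0$ and $u=w$. If $T<\infty$, then $\zeta(t)=\zeta_0(t)-e^{-(T-t)\Sigma}\sQ u(T)$, and so
\[
u(t)=w(t)+\tfrac12(\sM\Sigma)^{-1}\sQ\,(I-e^{-2t\Sigma})e^{-(T-t)\Sigma}u(T).
\]
The symbol of $(\sM\Sigma)^{-1}\sQ$ lies between $0$ and $\min\{1,C/z\}$. Taking $t=T$ gives $\|\Pi_ju(T)\|\le2\|\Pi_jw(T)\|$ for all $j$. Consequently
\begin{equation}\label{term}
\|\sA^p(u-w)(t)\|\le C\|\sA^{p-1}w(T)\|\qquad(0\le p\le1,\ 0\le t\le T).
\end{equation}

\begin{proposition}\label{P2}
Every optimal pair satisfies
\[
X(t)\le CRe^{-\sigma_*t},\qquad\|G(t)\|_{\bH^1}+\|\sM\zeta_0(t)\|\le CR^{1+\rho}e^{-(1+\rho)\sigma_*t}.
\]
\end{proposition}

\begin{proof}
Suppose that $X\le CRe^{-ct}$ with $0<c\le\sigma_*$. By \eqref{F}, the second estimate holds with $c$ in place of $\sigma_*$. Then \eqref{duh} gives $\|\sM w\|\le CRe^{-c't}$ with $c':=\min\{\sigma_*,(1+\rho/2)c\}$. By \eqref{term} and $\varphi=\lambda(\sQ u+\zeta)$, the same bound holds for $X$. Starting from Proposition \ref{P1}, we reach $c=\sigma_*$ in finitely many steps.
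\end{proof}

Let $\mathcal X_c$ be the space of continuous pairs $y=(u,\varphi):[0,\infty)\to D(\sA)^2$ with finite norm $\sup_te^{ct}X(t)$.

\begin{lemma}[Small Data]\label{small}
Let $r\ge2$ and $T=\infty$. For a pair $y$, define $\zeta_0,G,w$ by \eqref{duh} with $F_1=-\sN(u)$. There is $\eta>0$ such that, for all sufficiently small $R$, the map $y\mapsto(w,\lambda(\sQ w+\zeta_0))$ is a contraction of the closed ball of radius $\eta$ in $\mathcal X_{\sigma_*}$. Its fixed point consists of the unique optimal state and its adjoint state.
\end{lemma}

\begin{proof}
For $r\ge2$ the derivative $f'$ is locally Lipschitz and $f'(0)=0$. Hence any $y,\bar y$ in the ball of radius $\eta\le1$ of $\mathcal X_c$, $c\ge\sigma_*$, satisfy
\begin{equation}\label{lip}
\|(G-\bar G)(t)\|+\|\sM(\zeta_0-\bar\zeta_0)(t)\|\le C\eta\,e^{-2ct}\|y-\bar y\|_{\mathcal X_c}.
\end{equation}
This gives the contraction property when $\eta$ and then $R$ are small. We also choose $\eta$ so small that $\mathcal P(-\varphi/\lambda)=-\varphi/\lambda$ on the ball. For small $R$, Proposition \ref{P2} places every optimal state with its adjoint in this ball, where they form a fixed point.
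\end{proof}

\section{Laminarization and cascade}\label{S4}
In this section $T=\infty$ and $u_0\in D(\sA)\setminus\{0\}$.

\begin{definition}
An optimal state $u$ \emph{laminarizes} with rate $c>0$ if $e^{ct}u(t)$ converges in $D(\sA)$ to a nonzero element of $\ker(\Sigma-c)$. It \emph{cascades} if $\Lambda(t)\to\infty$ and $t^{-1}\log\|u(t)\|\to-\gamma$ as $t\to\infty$.
\end{definition}

The two behaviors exclude each other. By Lemma \ref{rates}, the limit in the first case is a sum of at most two Stokes eigenfunctions, and it is a single eigenfunction if $c\le\gamma$. The next proof uses a spectral splitting in the spirit of \cite{FS}.

\begin{proposition}\label{P3}
For every optimal pair, $c_*:=\sup\{c:X(t)=O(e^{-ct})\}$ is finite. There are $c'>c_*$ and $\xi\in D(\sA)\setminus\{0\}$ such that
\begin{equation}\label{asy}
\|\sM(u(t)-e^{-t\Sigma}\xi)\|=O(e^{-c't}),\qquad c_*=\inf\{\sigma(z_j):\Pi_j\xi\ne0\}.
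\end{equation}
\end{proposition}

\begin{proof}
By \eqref{q1}, \eqref{q2} and \eqref{N2} we have $|X'|\le CX$ almost everywhere. Hence $X(t)\ge X(0)e^{-Ct}$ and $0<c_*<\infty$. Put $c':=(1+\rho/2)c_*$. By \eqref{F}, $\|G\|+\|\sM\zeta_0\|=O(e^{-c''t})$ for some $c''>c'$.

Let $\Pi_-$ be the spectral projection of $\Sigma$ for $[0,c']$, let $\Pi_+:=I-\Pi_-$, and set
\[
\xi:=\Pi_-u_0+\int_0^\infty e^{s\Sigma}\Pi_-\sM^{-1}G(s)\,ds .
\]
By \eqref{duh}, the difference $u(t)-e^{-t\Sigma}\xi$ equals
\begin{equation}\label{LP}
e^{-t\Sigma}\Pi_+u_0+\int_0^te^{-(t-s)\Sigma}\Pi_+\sM^{-1}G\,ds-\int_t^\infty e^{(s-t)\Sigma}\Pi_-\sM^{-1}G\,ds ,
\end{equation}
which is $O(e^{-c't})$ in $D(\sA)$. Since $\varphi=\lambda(\sQ u+\zeta_0)$, the quantities $X(t)$ and $\|\sM e^{-t\Sigma}\xi\|$ are comparable up to an error $O(e^{-c't})$. The definition of $c_*$ now forces $\xi\ne0$ and the second formula in \eqref{asy}.
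\end{proof}

\begin{theorem}[Laminarization or Cascade]\label{T1}
Suppose that Assumption \ref{A1} holds, $T=\infty$ and $u_0\in D(\sA)\setminus\{0\}$. Then every optimal state either laminarizes or cascades. Moreover:
\begin{itemize}
\item[(i)] If $\theta\le\theta_0$, every optimal state laminarizes to a Stokes eigenfunction.
\item[(ii)] Let $\theta_0<\theta\le\theta_1$. If $u_0=\varepsilon v$, where $\Pi_1v\ne0$ and $\varepsilon>0$ is small depending on $v$, every optimal state laminarizes to a first Stokes eigenfunction. If $r\ge2$, there are also arbitrarily small data whose optimal state cascades.
\item[(iii)] If $\theta>\theta_1$ and $u_0\notin\EE$, every optimal state cascades.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the infimum in \eqref{asy} is attained. By dominated convergence, $e^{c_*t}u(t)$ tends to the component of $\xi$ in $\ker(\Sigma-c_*)$. Thus $u$ laminarizes with rate $c_*$.

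Suppose that it is not attained. Since $\sigma(z_j)\to\gamma$, we have $c_*=\gamma$, and all modes of $\xi$ have rates above $\gamma$. For every $\delta>0$, \eqref{asy} gives
\[
c_\delta e^{-(\gamma+\delta)t}\le\|u(t)\|\le Ce^{-\gamma t}\qquad\text{for large }t .
\]
On the other hand, each $\Pi_ju(t)$ decays at a rate strictly above $\gamma$. Hence $\|\Pi_ju(t)\|/\|u(t)\|\to0$ for every $j$. This implies $\Lambda(t)\to\infty$, so $u$ cascades.

\emph{Proof of \textup{(i)}.} By Lemma \ref{rates} the sequence $\sigma(z_j)$ is strictly increasing, so the infimum is attained at exactly one index.

\emph{Proof of \textup{(iii)}.} We claim that, for any $\theta$,
\begin{equation}\label{claim}
\text{if $u$ laminarizes with a rate above $\gamma$, then $u_0\in\EE$.}
\end{equation}
Indeed, in this case $c_*>\gamma$. The right side of \eqref{q1} is $\PP W$, where
\[
W:=(\gamma-\alpha)u-(u\cdot\nabla)u-\beta f(u)+U,\qquad\|W\|_{\bH^1_0}\le CX .
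\]
Therefore $\sM u_0=-\PP\int_0^\infty e^{\gamma t}W\,dt\in\PP\bH^1_0$, which proves \eqref{claim}. If $\theta>\theta_1$, all rates $\sigma(z_j)$ exceed $\gamma$, and (iii) follows.

\emph{Proof of \textup{(ii)}.} Here $\sigma_*=\sigma(z_1)\le\gamma$. By \eqref{duh} and Proposition \ref{P2},
\[
\lim_{t\to\infty}e^{\sigma_*t}\Pi_1u(t)=\varepsilon\Pi_1v+O(\varepsilon^{1+\rho})\ne0 .
\]
So $\Pi_1\xi\ne0$, and the infimum in \eqref{asy} is attained only at $j=1$. This is the first assertion.

For the second, let $\Pi_-$ now be the spectral projection of $\Sigma$ for $[0,\gamma]$. It has finite rank by Lemma \ref{rates}. Fix $v\in D(\sA)\setminus\EE$. Consider the system in which $u(t)$ equals the expression \eqref{LP} with $\varepsilon v$ in place of $u_0$, and $\varphi=\lambda(\sQ u+\zeta_0)$. Here $G$ and $\zeta_0$ are computed as in Lemma \ref{small}. By \eqref{lip} with $c=\gamma$, the contraction principle gives a solution of norm $O(\varepsilon)$ in $\mathcal X_\gamma\subset\mathcal X_{\sigma_*}$. It satisfies \eqref{dec}, so Lemma \ref{small} shows that $u$ is the optimal state for the datum $u(0)$.

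This datum differs from $\varepsilon v$ by a finite sum of eigenfunctions, and hence it is not in $\EE$. By \eqref{claim}, $u$ does not laminarize with a rate above $\gamma$. Since $\Pi_-u=O(e^{-2\gamma t})$, it does not laminarize with a rate at most $\gamma$ either. Therefore it cascades.
\end{proof}

\section{The wall layer in bounded domains}\label{S5}
From now on $\theta>\theta_1$, so that $\sigma_*=\gamma$ and $b>0$.

\subsection{Reduction to a model semigroup}
This subsection also applies to the periodic cell. To an optimal pair we attach the field
\begin{equation}\label{h}
h:=\frac1\mu\Big(\sM u_0+\int_0^Te^{\gamma s}G(s)\,ds\Big).
\end{equation}
For $a>0$ and $v\in\HH$, let $[v]_a:=\sup_{t\ge0}(1+t)^a\|e^{-t\sA^{-1}}v\|$. For $j\ge0$ we have $z^{-j}e^{-ct/z}\le Ct^{-j}e^{-ct/(2z)}$, whence
\begin{equation}\label{gain}
\|\sA^{-j}e^{-ct\sA^{-1}}v\|\le Ct^{-j-a}[v]_a\qquad(t\ge1).
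\end{equation}

\begin{lemma}\label{red}
Suppose that $[\sM u_0]_a\le C_0$ and $[G(s)]_a\le C_0e^{-(1+\rho)\gamma s}$ for all $s$. Then, for $p\in\{0,\frac12\}$ and $1\le t\le T$,
\[
\big\|\sA^p\big(e^{\gamma t}u(t)-\sA^{-1}e^{-bt\sA^{-1}}h\big)\big\|\le CC_0\,t^{p-a-2}.
\]
\end{lemma}

\begin{proof}
Let $m_t(z):=e^{-t(\sigma(z)-\gamma)}/(1+\mu z)$. By \eqref{duh},
\[
e^{\gamma t}w(t)=m_t(\sA)\sM u_0+\int_0^tm_{t-s}(\sA)e^{\gamma s}G(s)\,ds .
\]
For $0\le s\le t/2$, \eqref{sigb} and the mean value theorem give
\[
\Big|m_{t-s}(z)-\frac{e^{-bt/z}}{\mu z}\Big|\le C\Big(\frac{1+s}{z^2}+\frac t{z^3}\Big)e^{-ct/z}.
\]
We apply this bound and \eqref{gain} to $\sM u_0$ and to $G(s)$ for $s\le t/2$. The times $s>t/2$, both here and in \eqref{h}, contribute at most $CC_0e^{-\rho\gamma t/2}$, because both symbols are bounded by $C/z$. This proves the estimate with $w$ in place of $u$, for all $p\in[-1,1]$.

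If $T=\infty$, we are done. If $T<\infty$, this estimate, \eqref{gain} and $[h]_a\le CC_0$ give $\|\sA^{p-1}w(T)\|\le CC_0e^{-\gamma T}T^{p-a-2}$ for $p\in\{0,\frac12\}$. We conclude by \eqref{term}.
\end{proof}

\subsection{The Stokes resolvent near the wall}
Let $\Omega$ be bounded and $v\in\bH^1$. For small $y\ge0$, the trace theorem bounds $I(y):=\int_{\{d=y\}}|v|^2\,dS$ by $C\|v\|_{\bH^1}^2$. It follows that
\[
|I(y)-I(0)|=\Big|\int_{\{d<y\}}\nabla\cdot(|v|^2\nabla d)\,dx\Big|\le C\sqrt y\,\|v\|_{\bH^1}^2 .
\]
If $\psi$ is bounded on $[0,\infty)$ and decays faster than every power, the coarea formula therefore gives, for $\tau>0$,
\begin{equation}\label{strip}
\|\psi(\sqrt\tau\,d)v\|^2=\tau^{-1/2}\|\psi\|_{L^2(0,\infty)}^2\|v\|_{\bL^2(\partial\Omega)}^2+O(\tau^{-3/4})\|v\|_{\bH^1}^2 .
\end{equation}
In the next lemma all spaces are complexified. As in Kato's construction \cite{Kato}, the boundary layer is made solenoidal by writing it as a curl.

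\begin{lemma}\label{res}
Let $k\in\mathbb C\setminus\{0\}$ with $|\arg k|\le3\pi/8$, and put $\|v\|_k:=|k|\|v\|+\|\nabla v\|$. There is $C=C(\Omega)$ such that
\[
\|\sA(\sA+k^2)^{-1}v-e^{-kd}v\|_k\le C\|v\|_{\bH^1}\qquad\text{for all }v\in\bH^1\cap\HH .
\]
\end{lemma}

\begin{proof}
By the trace theorem there is $\Psi\in\bH^2\cap\bH^1_0$ with $\|\Psi\|_{\bH^2}\le C\|v\|_{\bH^1}$ and inward normal derivative $v\times\nabla d$. In normal coordinates $(\bar x,y)$ near the wall,
\[
\Psi(\bar x,y)/y=\int_0^1(\partial_y\Psi)(\bar x,sy)\,ds ,
\]
and the integrand has $\bH^1$ norm at most $Cs^{-1/2}\|\Psi\|_{\bH^2}$. Thus $\Psi/d\in\bH^1$, with trace $v\times\nabla d$. Since $v$ is tangent to the wall, the fields
\[
v_1:=\curl\Psi-v,\qquad v_2:=\nabla d\times\Psi/d-v
\]
belong to $\bH^1_0$, with norms at most $C\|v\|_{\bH^1}$.

Let $\chi_1(y):=(1-e^{-y})/y$ and $\chi_2(y):=y\chi_1'(y)=e^{-y}-\chi_1(y)$. Then
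\[
Z:=\curl\big(\chi_1(kd)\Psi\big)=e^{-kd}v+\chi_1(kd)v_1+\chi_2(kd)v_2
\]
satisfies $Z-v\in\VV$. In the sector we have $|\chi_i(y)|+|\chi_i'(y)|\le C/(1+|y|)$. Hardy's inequality $\|v_i/d\|\le C\|\nabla v_i\|$ therefore gives
\begin{equation}\label{Z}
\|Z-e^{-kd}v\|_k\le C\|v\|_{\bH^1}.
\end{equation}

Put $W:=\sA(\sA+k^2)^{-1}v$ and $\mathfrak a(\cdot,\cdot):=(\nabla\cdot,\nabla\cdot)+k^2(\cdot,\cdot)$. We have $v-W\in D(\sA)$ and $\sA(v-W)=k^2W$. Hence $\mathfrak a(W,\phi)=(\nabla v,\nabla\phi)$ for $\phi\in\VV$. An integration by parts gives
\[
\mathfrak a(e^{-kd}v,\phi)=\int_\Omega e^{-kd}\Big[\nabla v:\nabla\bar\phi+k\big(v\,\Delta d+(\nabla d\cdot\nabla)v\big)\cdot\bar\phi+k^2(1-|\nabla d|^2)\,v\cdot\bar\phi\Big]dx .
\]
The function $k(1-|\nabla d|^2)e^{-kd}$ is bounded uniformly in $k$, because $|\nabla d|=1$ near the wall. Using \eqref{Z}, we obtain
\[
|\mathfrak a(W-Z,\phi)|\le C\|v\|_{\bH^1}\|\phi\|_k\qquad(\phi\in\VV).
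\]
Since $|\arg k^2|\le3\pi/4$, we also have $|\mathfrak a(\phi,\phi)|\ge c\|\phi\|_k^2$. The choice $\phi=W-Z$ and \eqref{Z} complete the proof.
\end{proof}

\begin{proposition}\label{P4}
The profile $\Phi$ in \eqref{prof} is $C^1$ on $[0,\infty)$. Both $\Phi$ and $\Phi'$ decay faster than every power, and
\begin{equation}\label{norms}
\|\Phi\|^2_{L^2(0,\infty)}=\frac3{16\sqrt{2\pi}},\qquad\|\Phi'\|^2_{L^2(0,\infty)}=\frac1{4\sqrt{2\pi}} .
\end{equation}
For $v\in\bH^1\cap\HH$ and $\tau>0$ we have $[v]_{1/4}\le C\|v\|_{\bH^1}$ and
\begin{equation}\label{model}
\big\|\tau\sA^{-1}e^{-\tau\sA^{-1}}v-\Phi(\sqrt\tau\,d)v\big\|_{\sqrt\tau}\le C\|v\|_{\bH^1}.
\end{equation}
\end{proposition}

\begin{proof}
The bound on $[v]_{1/4}$ follows from $e^{-t/z}\le z/(z+t)$, Lemma \ref{res} with $k=\sqrt t$, and \eqref{strip}.

Apply Cauchy's formula to $\omega^{-2}e^{-1/\omega}$ on the boundary of the sector $|\arg\omega|<\pi/4$, and substitute $\omega=-k^2$. This gives
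\begin{equation}\label{cauchy}
z^{-1}e^{-1/z}=\int\frac z{z+k^2}\,d\mathfrak m(k)\qquad(z>0),
\end{equation}
where the complex measure $\mathfrak m$ lives on the rays $|\arg k|=3\pi/8$ and $\int|k|^j\,d|\mathfrak m|<\infty$ for every real $j<2$. The function $\widetilde\Phi(y):=\int e^{-ky}\,d\mathfrak m(k)$ is therefore $C^1$, and it decays together with its derivative faster than every power. By \eqref{cauchy},
\[
\int_0^\infty\widetilde\Phi(y)\sin(\eta y)\,dy=\int\frac\eta{\eta^2+k^2}\,d\mathfrak m(k)=\eta^{-3}e^{-1/\eta^2}.
\]
Fourier inversion shows that $\widetilde\Phi=\Phi$. By Plancherel's theorem and the substitution $s=1/\eta$, the two squared norms are $\frac2\pi\int_0^\infty s^4e^{-2s^2}ds$ and $\frac2\pi\int_0^\infty s^2e^{-2s^2}ds$. This is \eqref{norms}. Finally, \eqref{cauchy} yields
\[
\tau\sA^{-1}e^{-\tau\sA^{-1}}v-\Phi(\sqrt\tau\,d)v=\int\big[\sA(\sA+\tau k^2)^{-1}v-e^{-\sqrt\tau kd}v\big]\,d\mathfrak m(k),
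\]
and \eqref{model} follows from Lemma \ref{res}.
\end{proof}

\subsection{Asymptotics of the optimal flow}
\begin{theorem}[Wall Layer]\label{T2}
Suppose that Assumption \ref{A1} holds. Let $\Omega$ be smooth and bounded, $\theta>\theta_1$, $u_0\in\bH^3\cap\VV$ and $T\in[1,\infty]$. For every optimal pair, the field $h$ in \eqref{h} belongs to $\bH^1\cap\HH$, and its trace $g$ satisfies
\[
\mathfrak w(u_0)\le\|g\|_{\bL^2(\partial\Omega)}\le C .
\]
For $1\le t\le T$ we have
\begin{equation}\label{W1}
e^{\gamma t}u(t)=\frac1{bt}\Phi(\sqrt{bt}\,d)\,h+\mathcal R(t),\qquad\|\mathcal R(t)\|\le Ct^{-3/2},\quad\|\nabla\mathcal R(t)\|\le Ct^{-1},
\end{equation}
and
\begin{equation}\label{W2}
\begin{aligned}
\|u(t)\|^2&=\frac{3\,e^{-2\gamma t}}{16\sqrt{2\pi}\,(bt)^{5/2}}\Big(\|g\|^2_{\bL^2(\partial\Omega)}+O(t^{-1/4})\Big),\\
\|\curl u(t)\|^2&=\frac{e^{-2\gamma t}}{4\sqrt{2\pi}\,(bt)^{3/2}}\Big(\|g\|^2_{\bL^2(\partial\Omega)}+O(t^{-1/4})\Big).
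\end{aligned}
\end{equation}
If $u_0$ lies in the open dense set $\{\mathfrak w>0\}$, there is $t_0$ such that
\begin{equation}\label{W3}
\big|\Lambda(t)-\tfrac43\,bt\big|\le Ct^{3/4}\qquad(t_0\le t\le T).
\end{equation}
The constants and $t_0$ may depend on $u_0$, but not on $T$ or on the optimal pair.
\end{theorem}

\begin{proof}
We have $\sM u_0\in\bH^1$, so Proposition \ref{P2} gives $\|h\|_{\bH^1}\le C$. The field $\zeta_0(s)$ vanishes on the wall, and $F_1(s)\in\PP\bH^1_0$. By \eqref{trace}, the trace of $G(s)$ lies in $\mathcal G$, and that of $\mu^{-1}\sM u_0$ lies in $-(\Delta u_0)_{\tan}+\mathcal G$. Hence $g+(\Delta u_0)_{\tan}\in\mathcal G$, which proves the lower bound for $g$.

By Propositions \ref{P2} and \ref{P4}, Lemma \ref{red} applies with $a=1/4$. Combining it with \eqref{model} for $\tau=bt$, we obtain \eqref{W1}. Next,
\[
\nabla\big(\Phi(\sqrt\tau\,d)h\big)=\sqrt\tau\,\Phi'(\sqrt\tau\,d)\,h\otimes\nabla d+O(1)\qquad\text{in }\bL^2 .
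\]
Thus \eqref{W2} follows from \eqref{W1}, \eqref{strip} and \eqref{norms}. Dividing the two formulas in \eqref{W2} gives \eqref{W3}.
\end{proof}

\begin{remark}
The lower bound for $g$ reflects a conservation law. The optimal control inherits the no-slip condition from the adjoint state. By \eqref{q1} and \eqref{trace}, $e^{\gamma t}(\Delta u(t))_{\tan}$ is then constant modulo $\mathcal G$. When $\mathfrak w(u_0)>0$, making the control still cheaper does not improve the order $t^{-3/2}e^{-2\gamma t}$ of the enstrophy. It increases $b$, and so makes the layer thinner.
\end{remark}

\begin{remark}
The profile consists of infinitely many sheets moving in opposite directions. Its sine transform is flat at zero, so all odd moments of $\Phi$ vanish. If $\Phi$ changed sign only at $y_1,\dots,y_m$, then $\Phi(y)\,y\prod_i(y^2-y_i^2)$ would have one sign and integral zero, which is impossible.
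\end{remark}

\section{Cascade from a single Stokes mode}\label{S6}
Stokes eigenfunctions belong to $\EE$, so Theorem \ref{T1}(iii) and \eqref{W3} do not apply to them. We show that each of the two nonlinear terms can nevertheless start a cascade from such a datum.

For the convective term we use an isotropy identity of the type known from decay problems in the whole space \cite{DS,MS}. For the damping term we use Wiener's lemma \cite[Chapter I]{Katz}: a finite measure $\mathfrak n$ on the circle, with coefficients $\widehat{\mathfrak n}(j)=\int e^{-ijy}\,d\mathfrak n$, satisfies
\begin{equation}\label{wiener}
\lim_{J\to\infty}\frac1{2J+1}\sum_{|j|\le J}|\widehat{\mathfrak n}(j)|^2=\sum_y|\mathfrak n(\{y\})|^2 .
\end{equation}

\begin{theorem}[Nonlinear Generation of Small Scales]\label{T3}
Suppose that Assumption \ref{A1} holds, $\theta>\theta_1$ and $T=\infty$. For all sufficiently small $\varepsilon>0$, the following statements hold as $t\to\infty$.
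\begin{itemize}
\item[(i)] Let $r>2$, and let $\Omega$ be smooth and bounded with connected boundary. Let $u_0=\varepsilon\xi$, where $\xi$ is a Stokes eigenfunction and $\int_\Omega\xi\otimes\xi\,dx$ is not a multiple of the identity. Then $g\ne0$ in Theorem \ref{T2}, and $\Lambda(t)=\frac43bt+O(t^{3/4})$.
\item[(ii)] Let $r=2$, let $\Omega$ be the periodic cell, and let $u_0=\varepsilon(\sin x_2,0,0)$. Then $t^{9/4}e^{\gamma t}\|u(t)\|$ has a finite positive limit, and $\Lambda(t)=\frac47bt+o(t)$.
\end{itemize}
\end{theorem}

In the unit ball, (i) applies to the swirling mode $\xi=|x|^{-3/2}J_{3/2}(k|x|)(-x_2,x_1,0)$, where $k$ is a positive zero of the Bessel function $J_{3/2}$.

\begin{proof}
In both cases $u_0=\varepsilon\xi$ with $\sA\xi=z\xi$. By Lemma \ref{small} the optimal pair is unique and $F_1=-\sN(u)$. From \eqref{duh} and Proposition \ref{P2},
\begin{equation}\label{first}
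\|\sM(u(t)-\varepsilon e^{-\sigma(z)t}\xi)\|\le C\varepsilon^2e^{-\gamma t}.
\end{equation}

\emph{Proof of \textup{(i)}.} Write $B:=\PP[(\xi\cdot\nabla)\xi]=(\xi\cdot\nabla)\xi+\nabla q$. By \eqref{first} and \eqref{N2},
\[
\|F_1(t)+\varepsilon^2e^{-2\sigma(z)t}B\|_{\bH^1}\le C(\varepsilon^3+\varepsilon^r)e^{-2\gamma t}.
\]
The traces of $\sM u_0$ and $\zeta_0$ vanish, so \eqref{h} gives
\[
g=-\frac{\varepsilon^2}{\mu(2\sigma(z)-\gamma)}\,B|_{\partial\Omega}+o(\varepsilon^2)\qquad\text{in }\bL^2(\partial\Omega).
\]
Suppose that $B|_{\partial\Omega}=0$. Then $\nabla q=0$ on the connected boundary, and we may take $q=0$ there. For a traceless symmetric matrix $S$, the field $Sx$ is a divergence free gradient. It is therefore orthogonal to both $B$ and $\nabla q$, and
\[
0=\int_\Omega(\xi\cdot\nabla)\xi\cdot Sx\,dx=-\int_\Omega\xi\cdot S\xi\,dx .
\]
This makes $\int_\Omega\xi\otimes\xi\,dx$ a multiple of the identity, contrary to the hypothesis. Hence $g\ne0$ for small $\varepsilon$, and \eqref{W2} gives the claim.

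\emph{Proof of \textup{(ii)}.} Here $z=1$. Write $y=x_2$, and let primes denote derivatives in $y$. Consider pairs $u=(v(y,t),0,0)$, $\varphi=(\psi(y,t),0,0)$ with $v$ and $\psi$ odd in $y$. For such pairs $(u\cdot\nabla)u=(u\cdot\nabla)\varphi=0$, and $\PP$ annihilates $(\nabla u)^T\varphi=(0,v'\psi,0)$. Thus
\[
F_1=(-\beta|v|v,0,0),\qquad F_2=(-2\beta|v|\psi,0,0).
\]
The contraction in Lemma \ref{small} preserves this closed class, so the optimal state and its adjoint belong to it. We identify each field with its first component. In the periodic case $\bH^1\cap\HH=D(\sA^{1/2})$, and here $\|F_2\|_{\bH^1}\le CX^2$. Hence \eqref{duh} and Proposition \ref{P2} give
\begin{equation}\label{H3}
\|v(t)\|_{H^3}\le C\varepsilon e^{-\gamma t},\qquad\|\zeta_0(t)\|_{H^3}\le C\varepsilon^2e^{-2\gamma t}.
\end{equation}

We have $(|v|v)''=2|v|v''+2\operatorname{sgn}(v)(v')^2$. Each component $(y_-,y_+)$ of $\{v\ne0\}$ contains a critical point of $v$, so
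\[
v'(y_-)^2+v'(y_+)^2\le2\int_{y_-}^{y_+}|v'v''|\,dy .
\]
We may therefore differentiate on each component and sum the resulting measures. Only simple zeros contribute point masses, and we find
\[
(|v|v)'''=2|v|v'''+6\operatorname{sgn}(v)v'v''+4\sum_{v(y)=0}|v'(y)|v'(y)\,\delta_y .
\]
This measure has total variation at most $C\|v\|_{H^3}^2$. By \eqref{H3}, $G(t)'''$ is a measure of total variation at most $C\varepsilon^2e^{-2\gamma t}$. Since $\sum_{j\ge1}j^{-6}e^{-2\tau/j^2}\le C(1+\tau)^{-5/2}$, we get $[G(t)]_{5/4}\le C\varepsilon^2e^{-2\gamma t}$. So Lemma \ref{red} applies with $a=5/4$.

It also follows that $\mathfrak n:=h'''$ is a finite real measure. The zero of $v$ at $y=0$ does not move, and $v'(0,t)=\varepsilon e^{-\sigma(1)t}+O(\varepsilon^2e^{-\gamma t})$ by \eqref{first}. Testing with continuous functions that decrease to the indicator of $\{0\}$, we obtain
\[
\mathfrak n(\{0\})=-\frac{4\beta}\mu\int_0^\infty e^{\gamma t}|v'(0,t)|\,v'(0,t)\,dt
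=-\frac{4\beta\varepsilon^2}{\mu(2\sigma(1)-\gamma)}+O(\varepsilon^3)\ne0 .
\]
The limit $\ell$ in \eqref{wiener} is therefore positive. For $p\in\{0,\frac12\}$, Parseval's identity and summation by parts give, as $\tau\to\infty$,
\[
\|\sA^{p-1}e^{-\tau\sA^{-1}}h\|^2=4\pi\sum_{j\ge1}j^{4p-10}e^{-2\tau/j^2}|\widehat{\mathfrak n}(j)|^2
\sim4\pi\ell\,\tau^{2p-9/2}\int_0^\infty s^{8-4p}e^{-2s^2}\,ds .
\]
With $\tau=bt$, the norm on the left has the order $t^{p-9/4}$, while the error in Lemma \ref{red} is $O(t^{p-13/4})$. Both assertions follow, because $\int_0^\infty s^6e^{-2s^2}ds=\frac47\int_0^\infty s^8e^{-2s^2}ds$.
\end{proof}

\end{document}
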